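# Ascending Price Vickrey Auctions for Substitutes in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an ascending price auction for selling $L$ indivisible units of $K$ goods to $B$ buyers with private, quasi-linear, strong substitutes utilities. It uses one path of nonlinear and non-anonymous prices, along which each buyer's surplus falls at a rate equal to his contribution to excess demand. Sincere bidding is an ex post equilibrium. Under sincere bidding, (i) the final prices of the assigned packages are the Vickrey payments, with no discounts; (ii) the auction is a primal-dual algorithm on the package assignment linear program; and (iii) the rates are set fewer than $B^2L$ times. The price lists are exponentially long, but the auctioneer consults at most $B^3K^2L$ entries and performs a number of arithmetic operations polynomial in $B$ and $L$. With one good, surpluses follow the path that Bikhchandani and Ostroy derived for Ausubel's auction.

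JEL Classification Numbers: C61, D44, D47.

Keywords: multi-object auctions, Vickrey payments, strong substitutes, primal-dual algorithm, computational complexity.

## 1 Introduction

The English auction for one object has three attractive properties. There is a single rising price, which the winner pays. That price is his Vickrey payment. And the auctioneer has very little to compute.

All three survive in some markets with many objects. Demange, Gale, and Sotomayor (1986) treat buyers who want one object each, and Ausubel (2004) treats identical units with diminishing marginal utility. Bikhchandani and Ostroy (2006) explain the second auction by linear programming. Their main theorem identifies it as a primal-dual algorithm that raises package prices until the market clears with every buyer earning his marginal product. Related auctions are known for bases of a matroid (Bikhchandani, de Vries, Schummer, and Vohra 2011) and for goods ordered in quality tiers (Davis, Totschnig, and Vetta 2026).

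For general substitutes, one ascending path of linear and anonymous prices cannot reveal the Vickrey payments (Gul and Stacchetti 2000). The literature has responded in two ways.

The first is to price every package separately for every buyer. The auctions of Ausubel and Milgrom (2002) and de Vries, Schummer, and Vohra (2007) end at the Vickrey payments when the gains from trade are submodular in the set of buyers, as they are for substitutes. The latter auction is also a primal-dual algorithm. Mishra and Parkes (2007) reach general utilities by adding discounts. These auctions move by fixed increments, so their length grows with the size of the utilities (see Paes Leme and Wong 2020). Each round also calls for maximizing revenue over exponentially long price lists.

The second is to keep prices simple and give up either the single path or payment of the final price. Ausubel (2006) runs parallel auctions with linear prices, each of which needs only polynomially many long steps (Shioura 2017). Lahaie and Lubin (2025) merge such auctions into one path and obtain payments by adjusting its final prices. Baranov (2018) supplements linear prices with questions about marginal values.

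We show that, for all strong substitutes utilities, a single ascending path can end at the Vickrey payments and be steered in polynomial time. To our knowledge this is the first such auction. Its outcome and its primal-dual character are shared with the auction of de Vries, Schummer, and Vohra. The improvement is that the number of rounds, the number of messages, and the auctioneer's arithmetic are polynomial in the numbers of buyers and units, whatever the size of the utilities.

The construction starts from a reinterpretation of Ausubel's auction. Suppose the seller could buy extra units at a cost of $t$ each. When Ausubel's clock reads $t$, each buyer's surplus is his marginal product in this auxiliary economy. The description makes sense for heterogeneous goods, and we use it to define the price path. Two things must then be proved: that the path ascends, and that the auctioneer can follow it without knowing the utilities. For the second, we show that every value she needs, for the full economy or for an economy with one buyer removed, belongs to a package that is already demanded when she needs it.

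Two qualifications apply to the bounds. They are polynomial in $L$, and not in $\log L$. Also, the price lists are never written out. Each buyer can calculate his own prices from two announced numbers, and the auctioneer asks him about particular packages.

Section 2 works through an example. Section 3 sets out the linear program and the auxiliary economies. Section 4 presents the auction and the main theorem, and Section 5 discusses its scope. Proofs are collected in an appendix.

## 2 An example

**Example 1:** One unit each of goods 1 and 2 is offered to three buyers.

| Buyer | $u_b(\{1\})$ | $u_b(\{2\})$ | $u_b(\{1,2\})$ |
|---|---|---|---|
| I | 8 | 7 | 14 |
| II | 5 | 4 | 5 |
| III | 3 | 1 | 4 |

It is efficient to give both goods to I. Without him, II would get good 2 and III good 1, so his Vickrey payment is 7. At the smallest Walrasian prices, $(5,4)$, he would pay 9.

In the auction each buyer $b$ has a personal clock $\beta_b$. A package other than $\{1,2\}$ is free to him until he first demands it, and from then on its price rises with his clock. The whole supply has a price $R$ common to all buyers.

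The speeds of these clocks depend on a master clock $t$. Let $E$ be the number of extra units the seller would buy to serve all three buyers if extra units cost $t$. Let $E_{-b}$ be the corresponding number without $b$. Then $\beta_b$ rises at the rate $r_b=E-E_{-b}$, and $R$ rises at the rate $\sum_b r_b-E$.

| Range of $t$ | $E$ | $E_{-\rm I},E_{-\rm II},E_{-\rm III}$ | $r_{\rm I},r_{\rm II},r_{\rm III}$ | $\beta_{\rm I},\beta_{\rm II},\beta_{\rm III}$ at end | $R$ at end |
|---|---|---|---|---|---|
| 0 to 1 | 3 | 1, 2, 1 | 2, 1, 2 | 2, 1, 2 | 2 |
| 1 to 2 | 2 | 1, 1, 1 | 1, 1, 1 | 3, 2, 3 | 3 |
| 2 to 3 | 2 | 0, 1, 1 | 2, 1, 1 | 5, 3, 4 | 5 |
| 3 to 5 | 1 | 0, 0, 1 | 1, 1, 0 | 7, 5, 4 | 7 |

At $t=5$ excess demand vanishes, and I buys both goods for $R=7$.

Buyer I's rate falls and then rises again. With identical units this cannot happen: his rate would be the number of units he demands but has not yet clinched, which never increases.

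The example also shows that information arrives in time. The change at $t=2$ occurs because, without I, it becomes worthwhile to move II from good 1 to good 2 and take good 2 away from III. To notice this, the auctioneer must know that each of them loses 1. She does, because II first demanded $\{2\}$ at $t=1$ and III first demanded $\{1\}$ at $t=1/2$, when their clocks read 1.

## 3 Linear programming and marginal products

The buyers are $N=\{1,\dots,B\}$, with $B\ge2$. We write $S-b$ for $S\setminus\{b\}$. The seller has $\omega_k\ge1$ units of good $k=1,\dots,K$ and places no value on them. The set of packages is $X=\{z\in\mathbb Z^K:0\le z\le\omega\}$. Let $|z|=\sum_{k=1}^K z_k$ and $L=|\omega|$. The operations $\vee$, $\wedge$ and $(\cdot)^+$ are taken coordinate by coordinate.

A buyer who pays $m$ for $z$ has payoff $u_b(z)-m$, where $u_b$ is real-valued and privately known. Let $e_k$ be the $k$th unit vector. It is convenient to add a null good $0$, with $e_0=0$ and $z_0=-|z|$, so that giving up a unit counts as exchanging it for the null good.

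**Assumption 1** (strong substitutes): *Each $u_b$ is non-decreasing, and $u_b(0)=0$. If $z,z'\in X$ and $z_i>z'_i$ for some $i\in\{0,\dots,K\}$, then there is $j\in\{0,\dots,K\}$ with $z_j<z'_j$ such that*

$$u_b(z)+u_b(z')\le u_b(z-e_i+e_j)+u_b(z'+e_i-e_j),$$

*where both packages on the right are in $X$.*

This exchange property is M$^\natural$-concavity. It is equivalent to gross substitutes when there is one unit of each good (Fujishige and Yang 2003), and to the strong substitutes condition of Milgrom and Strulovici (2009) in general (see Shioura and Tamura 2015). When $K=1$ it is diminishing marginal utility. Assumption 1 is maintained throughout.

For linear prices $q\in\mathbb R^K$, set $q_0=0$. Let $v_b(q)=\max_z[u_b(z)-q\cdot z]$, and let $M_b(q)$ be the set of maximizers. We use three facts.

- **(F1)** $z\in M_b(q)$ if and only if no package $z-e_j+e_k\in X$, with $j,k\in\{0,\dots,K\}$, is strictly better than $z$ at $q$ (Murota 2003, Theorem 6.26).
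- **(F2)** $v_b(q\vee q')+v_b(q\wedge q')\le v_b(q)+v_b(q')$ for all $q,q'$ (the conjugacy theorem of Murota 2003, Chapter 8).
- **(F3)** If $z,z'\in M_b(q)$ and $z_i>z'_i$, then $z'+e_i-e_j\in M_b(q)$ for some $j$ with $z_j<z'_j$. This is immediate from Assumption 1.

A *profile* for $S\subseteq N$ is a list $Z=(z_b)_{b\in S}$ of packages. Write

$$\bar Z=\sum_{b\in S}z_b,\qquad u(Z)=\sum_{b\in S}u_b(z_b),\qquad \mathrm{ex}(Z)=|(\bar Z-\omega)^+|.$$

A profile is a *feasible assignment* if $\mathrm{ex}(Z)=0$. Let $F(S)$ be the largest value of $u(Z)$ over feasible assignments for $S$, and let $\mathcal Z$ be the set of feasible assignments for $N$. Call this economy $\mathcal E$. Buyer $b$'s marginal product is $\mathrm{MP}_b=F(N)-F(N-b)$.

Package prices are numbers $p_b(z)\ge0$ with $p_b(0)=0$. They give the seller revenue $P(Z)=\sum_bp_b(z_b)$. Following Bikhchandani and Ostroy, we call $(Z,p)$ a *pricing equilibrium* if each $z_b$ maximizes $u_b-p_b$ and $Z$ maximizes $P$ over $\mathcal Z$. It is an *mp pricing equilibrium* if, in addition, every buyer's surplus is his marginal product. In that case $Z$ is efficient and $p_b(z_b)$ is $b$'s Vickrey payment.

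The linear program is that of Bikhchandani and Ostroy (2002, 2006).

**LP:** maximize $\sum_b\sum_zx_b(z)u_b(z)$ over $x\ge0$, subject to

$$\sum_zx_b(z)=1\ \ \forall b,\qquad \sum_{Z\in\mathcal Z}x_s(Z)=1,\qquad x_b(z)-\sum_{Z:z_b=z}x_s(Z)=0\ \ \forall b,z. \tag{1}$$

**DLP:** minimize $\pi_s+\sum_b\pi_b$, subject to

$$\pi_b\ge u_b(z)-p_b(z)\ \ \forall b,z,\qquad \pi_s\ge P(Z)\ \ \forall Z\in\mathcal Z.$$

By complementary slackness, a pricing equilibrium solves both programs.

### 3.1 Economies with an outside source

For $t\ge0$, let $\mathcal E^t$ be the economy in which the seller may deliver any profile $Z$ at cost $t\,\mathrm{ex}(Z)$. The gains from trade are

$$F^t(S)=\max_{Z\in X^S}\,[u(Z)-t\,\mathrm{ex}(Z)].$$

Pricing equilibria of $\mathcal E^t$ are defined as before, with the seller maximizing $P(Z)-t\,\mathrm{ex}(Z)$ over all profiles. The Vickrey payoffs of $\mathcal E^t$ are

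$$\pi_b^t=F^t(N)-F^t(N-b),\qquad \pi_s^t=F^t(N)-\sum_b\pi_b^t.$$

They are continuous in $t$, with $\pi_b^0=u_b(\omega)$ and $\pi_s^0=0$.

Let $\Lambda_S(q)=q\cdot\omega+\sum_{b\in S}v_b(q)$. For every profile $Z$ for $S$ and every $q\in[0,t]^K$,

$$u(Z)-t\,\mathrm{ex}(Z)\le u(Z)-q\cdot(\bar Z-\omega)\le\Lambda_S(q). \tag{2}$$

Say that good $k$ is *overassigned* in $Z$ if $\bar Z_k>\omega_k$. Call $(Z,q)$ a *$t$-equilibrium for $S$* if

- $\bar Z\ge\omega$ and $z_b\in M_b(q)$ for all $b\in S$;
- $q\in[0,t]^K$, with $q_k=t$ for every overassigned good $k$.

At a $t$-equilibrium both inequalities in (2) are equalities, so every term equals $F^t(S)$.

**Proposition 1** *For all $t\ge0$ and $S\subseteq N$, $F^t(S)=\min\{\Lambda_S(q):q\in[0,t]^K\}$. Moreover,*

$$F^t(S)-F^t(S-b)\ge\pi_b^t\qquad\text{for all } b\in S. \tag{3}$$

The proof of (3) is the argument of Ausubel and Milgrom (2002), with prices capped at $t$.

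The path that the auction will follow is

$$p_b^t(z)=\max\{0,\,u_b(z)-\pi_b^t\}\quad\text{for } z\ne\omega,\qquad p_b^t(\omega)=\pi_s^t. \tag{4}$$

For $z\neq\omega$, prices of this form are familiar from Ausubel and Milgrom and from de Vries, Schummer, and Vohra. What differs here is the choice of the surpluses $\pi_b^t$ and the common price of $\omega$.

**Proposition 2** *For every $t$, $(\pi_s^t,(\pi_b^t),p^t)$ is feasible for DLP, with objective value $F^t(N)$. If $Z$ attains $F^t(N)$, then $(Z,p^t)$ is an mp pricing equilibrium of $\mathcal E^t$.*

In particular, selling everything to one buyer maximizes revenue in $\mathcal E$ at every point of the path. The auctioneer therefore never has to solve the seller's problem.

## 4 A polynomial primal-dual auction

Our main result concerns the auction defined in this section.

**Theorem 1** *Suppose that $B\ge2$ buyers have private, quasi-linear utilities satisfying Assumption 1. The auction has one path of prices, which start at zero and never fall, and each buyer pays the final price of his package. Sincere bidding is an ex post equilibrium, and under sincere bidding:*

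1. *At each time $t$ the prices support an mp pricing equilibrium of $\mathcal E^t$. The auction ends at an mp pricing equilibrium of $\mathcal E$, and hence at the Vickrey outcome.*
2. *The auction is a primal-dual algorithm on LP and DLP. At each moment the rates of change of the surpluses solve the restricted dual, and the DLP objective strictly decreases.*
3. *There are fewer than $B^2L$ rounds, during each of which these rates are constant. The auctioneer needs to consult at most $B^3K^2L$ buyer-package pairs and to perform a number of arithmetic operations polynomial in $B$ and $L$.*
4. *If $K=1$, the surpluses of the buyers and the seller follow the same path as in Bikhchandani and Ostroy's formulation of Ausubel's auction.*

We first show how an auctioneer who knew the utilities could follow the path (4). We then show that the demands along that path tell her all she needs.

**Measuring excess demand**

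Let $\ell_b(z)=u_b(\omega)-u_b(z)$ be $b$'s *loss* from accepting $z$ in place of the whole supply. For a nonempty $S\subseteq N$, the following *search* maintains a $t$-equilibrium as $t$ rises. It is a version of the augmenting path method (compare Murota 1996), and it is closely related to the linear price auctions of Gul and Stacchetti (2000) and Ausubel (2006). We arrange it so that a buyer is only ever asked to give up a good that is overassigned in the profile under consideration. Lemma 3 depends on this feature.

The search keeps a profile $Z$ for $S$, a vector $q$ of shadow prices, a set $A\subseteq\{1,\dots,K\}$, and a trial profile $Y^j=(y_b^j)_{b\in S}$ for each $j\in A$. To *reset* is to let $A$ be the set of goods overassigned in $Z$, with $Y^j=Z$ for all $j\in A$. The search begins at $t=0$ with $q=0$, with $z_b=\omega$ for all $b\in S$, and with a reset.

A *candidate* is a triple $(b,j,k)$ with $b\in S$, $j\in A$ and $k\in\{0,\dots,K\}\setminus A$, such that $w=y_b^j-e_j+e_k$ is in $X$. It is *due* if $b$ weakly prefers $w$ to $y_b^j$ at $q$, that is, if

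$$\ell_b(w)-\ell_b(y_b^j)\le q_j-q_k. \tag{5}$$

As long as some candidate is due, the first one in a fixed order is *executed*. Let $Y$ be $Y^j$ with $b$'s package replaced by $w$.

- If $k\ne0$, add $k$ to $A$ and set $Y^k=Y$.
- If $k=0$, replace $Z$ by $Y$ and reset.

Executions take no clock time. When no candidate is due, $t$ and the prices $q_j$, $j\in A$, rise at unit rate.

Write $Z^S$ for the current profile of the search for $S$, and call $E_S=\mathrm{ex}(Z^S)$ the *excess demand* of $S$. Once $E_S=0$, the set $A$ is empty and the search is idle.

**Lemma 1** *At every point of the search, $(Z^S,q)$ is a $t$-equilibrium for $S$. The number $E_S$ starts at $(|S|-1)L$, falls by one at each execution with $k=0$, and reaches zero in finite time.*

Now run the $B+1$ searches for $N$ and for the sets $N-b$ on a common clock. Following these economies in parallel is an idea of Ausubel (2006). Here the shadow prices are only the auctioneer's bookkeeping and are never quoted to buyers.

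A *round* is a maximal interval $[t_1,t_2)$ of positive length on which the $B+1$ excess demands, measured after the executions at each instant, are constant and not all zero. The profiles $Z^S$ do not change during a round. Define

$$r_b=E_N-E_{N-b},\qquad \rho=\sum_br_b-E_N. \tag{6}$$

By Lemma 1, $F^t(S)=u(Z^S)-tE_S$. So during a round $\pi_b^t$ falls at rate $r_b$ and $\pi_s^t$ rises at rate $\rho$. The next lemma shows that the path (4) ascends.

**Lemma 2** *In every round, $E_N\ge1$ and $0\le r_b\le\rho$ for all $b$.*

The following lemma allows one price path to serve all $B+1$ searches.

**Lemma 3** *In the search for any $S$, every candidate $(b,j,k)$ at time $t$ satisfies*

$$\ell_b(y_b^j)+q_j\le u_b(\omega)-\pi_b^t.$$

*If the candidate is due, its package $w$ therefore satisfies $u_b(w)\ge\pi_b^t$.*

A package $w\ne\omega$ is demanded at $p^t$ exactly when $u_b(w)\ge\pi_b^t$. The auctioneer may thus disregard every such package that has not yet been demanded.

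**The auction**

Each buyer has a personal clock $\beta_b$. He bids by *declaring* packages, and a declaration cannot be withdrawn. Let $\lambda_b(z)$ be the reading of his clock when he declares $z$. Everyone is deemed to declare $\omega$ at the start, so $\lambda_b(\omega)=0$. Prices are

$$p_b(\omega)=R,\qquad p_b(z)=\begin{cases}\beta_b-\lambda_b(z)&\text{if } z\ne\omega\text{ has been declared by } b,\\ 0&\text{if } z\text{ has not been declared by } b.\end{cases}$$

In the searches, the auctioneer now treats a candidate as due only if $b$ has declared $w$ and (5) holds with $\lambda_b$ in place of $\ell_b$.

**Step 0:** Set $t$, $R$ and every $\beta_b$ to zero. Start the $B+1$ searches.

**Step 1:** Record declarations, and execute due candidates until none remains. If all excess demands are zero, go to Step 3.

**Step 2:** Compute the rates (6). Advance $t$ and the searches, raising each $\beta_b$ at rate $r_b$ and $R$ at rate $\rho$. Record declarations as they arrive. When a candidate becomes due, return to Step 1.

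**Step 3:** Give each buyer $b$ the package $z_b^N$ at the price $p_b(z_b^N)$.

To deal with insincere bids, the auctioneer monitors three conditions. If one fails, or would fail were the clock to continue, she calls off the sale and no goods or money change hands.

- **(C1)** In Step 2, $0\le r_b\le\rho$ for all $b$. Further, $r_b=\rho$ if $z_b^N=\omega$, and $r_b=0$ if $b$ has declared the empty package.
- **(C2)** Every candidate $(b,j,k)$ in every search satisfies $\lambda_b(y_b^j)+q_j\le\beta_b$.
- **(C3)** In Step 3, $p_b(z_b^N)=\sum_{c\ne b}[\lambda_c(z_c^N)-\lambda_c(z_c^{N-b})]$ for all $b$.

By (C1), prices never fall and the empty package stays free, however the buyers behave.

A buyer bids *sincerely* if he declares each $z$ when $\beta_b$ reaches $\ell_b(z)$. This amounts to reporting his demand. Indeed, his surplus from $z\ne\omega$ is $\min\{u_b(z),\,u_b(\omega)-\beta_b\}$. Condition (C1) gives $R\ge\beta_b$, with equality as long as he has declared only $\omega$. His maximum surplus is therefore $u_b(\omega)-\beta_b$, and a package other than $\omega$ attains it exactly when he has declared that package.

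**Lemma 4** *Under sincere bidding the searches run as they would with known utilities, the prices at time $t$ are $p^t$, and the sale is not called off. The auction ends at an mp pricing equilibrium of $\mathcal E$.*

Lemma 4 and Proposition 2 give part 1 of the theorem.

**The restricted primal and dual**

We use the restricted programs of Bikhchandani and Ostroy (2006). At the current prices, let $D_b$ be $b$'s demand set and let $D_s\subseteq\mathcal Z$ be the set of revenue maximizing assignments. The penalty $\delta_b(z)$ is minus the rate at which $p_b(z)$ is rising. Thus $\delta_b(\omega)=-\rho$, $\delta_b(z)=-r_b$ for other declared packages, and $\delta_b(z)=0$ for the rest.

**RP:** maximize $\sum_b\sum_z\delta_b(z)\sigma_b(z)$ over $x\ge0$ and unrestricted $\sigma$. The constraints are (1), with $\sigma_b(z)$ replacing the zero on the right of the last equation, $x_b$ supported on $D_b$, and $x_s$ supported on $D_s$.

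**RD:** minimize $\mu_s+\sum_b\mu_b$, subject to

$$\mu_b\ge\delta_b(z)\ \ \forall b,\ \forall z\in D_b,\qquad \mu_s\ge-\sum_b\delta_b(z_b)\ \ \forall Z\in D_s.$$

**Lemma 5** *Under sincere bidding, at every moment of a round, $\mu_b=-r_b$ and $\mu_s=\rho$ solve RD. The common optimal value of RP and RD is $-E_N\le-1$.*

This is part 2. Many packages may enter a demand set during one round, and their prices then begin to rise. The solution to RD is unaffected.

**The work of the auctioneer**

The auctioneer uses $\lambda_b(w)$ only when $w$ is the empty package or has been the package of a candidate. So buyers need not transmit their other declarations. She announces the clocks and their rates, and when she first needs a package $w$ she names it to the buyer. He replies with $\lambda_b(w)$, which gives its current price, or he replies "not yet" and notifies her when he declares it. A sincere buyer can do this with one evaluation of $\ell_b$. The replies contain nothing that full reports of demand along the price path would not have revealed.

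**Lemma 6** *Under sincere bidding there are at most $(B^2-B-1)L$ rounds. The auctioneer names at most $B^3K^2L$ buyer-package pairs and receives at most two replies about each. The number of her arithmetic operations is polynomial in $B$ and $L$.*

This is part 3.

For part 4, let $K=1$, and let $\underline z_b$ be $b$'s smallest demand at the linear price $t$. The function $\Lambda_S$ is convex and piecewise linear, with right derivative $L-\sum_{b\in S}\underline z_b$ at $t$. By Proposition 1, the right derivative of $F^t(S)$ is the smaller of this number and zero. Hence $E_S=(\sum_{b\in S}\underline z_b-L)^+$.

In Ausubel's auction, while there is excess demand, buyer $b$ has clinched $a_b=(\underline z_b-E_N)^+$ units. It follows that

$$r_b=\min\{\underline z_b,E_N\}=\underline z_b-a_b,\qquad \rho=L-\sum_ba_b.$$

These are the rates in Lemma 3(ii) of Bikhchandani and Ostroy (2006), and the initial surpluses are also the same. This proves part 4. The two price lists need not agree on every package.

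### 4.1 Incentives

A strategy tells a buyer, after each event he observes, how to reply and when to make his next declaration. There are finitely many events, since a package is declared at most once. A strategy need not be consistent with any utility function, and the auctioneer may disclose as much of the history as she likes. If the auction never ends, all payoffs are zero.

Sincere bidding is an *ex post equilibrium* if, for every profile of utilities satisfying Assumption 1, no buyer can gain by using another strategy while the others bid sincerely.

**Lemma 7** *If all buyers other than $b$ bid sincerely, no strategy gives $b$ more than $\mathrm{MP}_b$.*

By Lemma 4, sincere bidding gives him exactly $\mathrm{MP}_b$. This completes the proof of Theorem 1.

## 5 Concluding remarks

With identical units, clinching can be described as setting units aside for a buyer. It can also be described as lowering his surplus at a rate equal to his contribution to excess demand. The second description extends to all strong substitutes utilities. The resulting auction can be stopped at any time $t$ with an efficient profile and Vickrey prices for $\mathcal E^t$ in hand.

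A known cost function $C$ for the seller, with $C(0)=0$, can be accommodated if $C(\omega)-C(\omega-z)$ satisfies Assumption 1 as a function of $z$. The auctioneer enters it as one more buyer, who represents the units retained. The value of every coalition containing this buyer exceeds the true gains from trade by the constant $C(\omega)$, so the actual buyers receive their correct marginal products.

The auction of de Vries, Schummer, and Vohra applies whenever $F$ is submodular, which is a weaker requirement than Assumption 1. Polynomial bounds on communication are impossible on that larger domain. With two buyers $F$ is always submodular, and Nisan and Segal (2006) show that finding an efficient assignment for two buyers with arbitrary monotone utilities takes communication exponential in the number of objects.

We do not know whether the dependence on $L$ in Theorem 1 can be replaced by a polynomial in $K$ and $\log L$.

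## 6 Appendix

Lemma 1 is proved first because Proposition 1 relies on it. Its proof uses only (F1), (F3) and (2).

**Proof of Lemma 1:** We show that three properties hold throughout the search.

(a) $\bar Z\ge\omega$ and $q\in[0,t]^K$. Every good overassigned in $Z$ belongs to $A$ and has shadow price $t$.

(b) For each $j\in A$, $\bar Y^j=\bar Z-e_i+e_j$ for some good $i$ overassigned in $Z$. The packages $y_b^j$ and $z_b$ agree in every coordinate outside $A$, including coordinate $0$.

(c) $z_b\in M_b(q)$ and $y_b^j\in M_b(q)$ for all $b\in S$ and $j\in A$.

All three hold at the start. An execution with $k\ne0$ leaves (a) intact and preserves (b). An execution with $k=0$ replaces $\bar Z$ by $\bar Z-e_i$, where $i$ is overassigned. It lowers the excess by one and overassigns no new good, so (a) and (b) hold after the reset. Both kinds of execution preserve (c), because $w$ is at least as good as $y_b^j$. Advancing the clock preserves (a) and (b). To see that it preserves (c), we use the following claim.

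*Claim. Suppose that (c) holds and that $z_b-e_j+e_k\in M_b(q)$ for some $b\in S$, $j\in A$ and $k\notin A$. Then some candidate is due.*

Fix such $b$ and $k$, and write $M=M_b(q)$. For $y\in M$, let

$$J(y)=\{h\in\{0,\dots,K\}\setminus\{k\}:\ y-e_h+e_k\in M\}.$$

We first show that

$$y,\ y'=y-e_i+e_{i'}\in M,\quad i,i'\ne k,\quad i\notin J(y)\qquad\Longrightarrow\qquad J(y')=J(y). \tag{7}$$

Take $h\in J(y)$ and let $x=y-e_h+e_k\in M$. Then $x_k>y'_k$, and $x_g<y'_g$ only if $g\in\{h,i'\}$. By (F3), $y'+e_k-e_g\in M$ for one of these $g$. The choice $g=i'$ would give $y-e_i+e_k\in M$, which is excluded. Hence $h\in J(y')$, and so $J(y)\subseteq J(y')$. Also $i'\notin J(y')$, since $y'-e_{i'}+e_k=y-e_i+e_k$. Interchanging $(y,i)$ and $(y',i')$ gives the reverse inclusion and proves (7).

Now let $j$ be a member of $A\cap J(z_b)$ that joined $A$ earliest, counting from the last reset. The profile $Y^j$ was obtained from $Z$ by a possibly empty sequence of exchanges. Each replaces a good $i$ that joined $A$ strictly before $j$ by a good $i'\in A$. By the choice of $j$, no such $i$ is in $J(z_b)$. By (c), all of $b$'s intermediate packages are in $M$. Applying (7) to each of $b$'s exchanges in turn gives $J(y_b^j)=J(z_b)$. This set contains $j$, so $(b,j,k)$ is a candidate and is due. The claim is proved.

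As the prices of the goods in $A$ rise, (b) shows that $z_b$ and all the $y_b^j$ become dearer at the same rate. It is therefore enough that $z_b$ stay optimal. Among the packages $z_b-e_j+e_k$, only those with $j\in A$ and $k\notin A$ gain on $z_b$. By (F1), property (c) holds up to and including the first moment at which one of them ties with $z_b$ for some buyer. By the claim, a candidate is due at that moment. So the clock cannot pass it without an execution, and (c) is preserved.

Properties (a) and (c) say that $(Z,q)$ is a $t$-equilibrium. From one reset to the next there are at most $K$ executions, and the initial excess is $(|S|-1)L$. So there are finitely many executions. If $E_S$ stayed positive after the last of them, then $F^t(S)=u(Z)-tE_S$ would tend to $-\infty$. This is impossible, since $F^t(S)\ge0$. ∎

**Proof of Proposition 1:** For nonempty $S$, the first statement follows from (2) and Lemma 1. For $S=\emptyset$ both sides are zero.

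Let $q$ minimize $\Lambda_S$ and let $q'$ minimize $\Lambda_{N-b}$ on $[0,t]^K$. Then

$$\Lambda_N(q\vee q')+\Lambda_{S-b}(q\wedge q')\le\Lambda_S(q)+\Lambda_{N-b}(q').$$

Indeed, the terms in $\omega$ on the two sides are equal. For buyers in $S-b$, use (F2). For every other buyer $c$, use the fact that $v_c$ is non-increasing. Since $q\vee q'$ and $q\wedge q'$ lie in $[0,t]^K$, we obtain $F^t(N)+F^t(S-b)\le F^t(S)+F^t(N-b)$, which is (3). ∎

**Proof of Proposition 2:** We omit the superscript $t$ on $\pi$ and $p$. Adding the buyers outside a set $S$ one at a time and applying (3) gives $F^t(N)-F^t(S)\ge\sum_{b\notin S}\pi_b$. Equivalently,

$$\pi_s\ge F^t(S)-\sum_{b\in S}\pi_b. \tag{8}$$

Taking $S=\emptyset$ gives $\pi_s\ge0$. Taking $S=\{b\}$ gives $\pi_b\ge u_b(\omega)-\pi_s$. Together with (4), this shows that

$$u_b(z)-p_b(z)\le\pi_b\qquad\text{for all } b,z. \tag{9}$$

Adding buyer $b$ with package $z$ to a profile for $N-b$ raises the excess by at most $|z|$. Hence $\pi_b\ge u_b(z)-t|z|$. If $Z$ attains $F^t(N)$, it follows that

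$$\pi_s=\sum_b[u_b(z_b)-\pi_b]-t\,\mathrm{ex}(Z)\le t\,(|\bar Z|-\mathrm{ex}(Z))\le tL.$$

Thus $0\le p_b(z)\le t|z|$ for all $z$, including $\omega$. In particular $p_b(0)=0$.

Next we show that every profile $Y$ for $N$ satisfies

$$P(Y)-t\,\mathrm{ex}(Y)\le\pi_s. \tag{10}$$

If $y_b=\omega$ for some $b$, then $\mathrm{ex}(Y)=\sum_{c\ne b}|y_c|$, and (10) follows from $p_c(y_c)\le t|y_c|$. Otherwise let $S=\{b:p_b(y_b)>0\}$. Removing the other buyers does not raise the excess, so the left side of (10) is at most $F^t(S)-\sum_{b\in S}\pi_b$. Now apply (8).

Inequalities (9) and (10) give DLP feasibility, and the objective value is $F^t(N)$ by the definition of $\pi_s$. Finally, let $Z$ attain $F^t(N)$. Add the inequalities (9) at the packages $z_b$ to (10) at $Z$. Both sides sum to $F^t(N)$, so each inequality is an equality. Every participant is therefore optimizing, and buyer $b$ earns $\pi_b$. ∎

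**Proof of Lemma 2:** Take $t<t'$ in the round. Let $(Z,q)$ be the $t$-equilibrium in the search for $N$, and put $d=\bar Z-\omega\ge0$, so that $|d|=E_N$. Fix a buyer $c$, write $\Lambda=\Lambda_{N-c}$, and let $q'$ minimize $\Lambda$ on $[0,t']^K$. Then

$$\begin{aligned}(t'-t)E_{N-c}&=F^t(N-c)-F^{t'}(N-c)\\&\le\Lambda(q\wedge q')-\Lambda(q')\\&\le\Lambda(q)-\Lambda(q\vee q')\\&\le\big((q\vee q')-q\big)\cdot(d-z_c)\\&\le(t'-t)\,|(d-z_c)^+|.\end{aligned}$$

The first inequality uses Proposition 1 and $q\wedge q'\in[0,t]^K$. The second is (F2). The third holds because each $z_b$ is optimal at $q$ and available at $q\vee q'$, while $\sum_{b\ne c}z_b-\omega=d-z_c$. For the last, note that a good $k$ with $(d-z_c)_k>0$ is overassigned, so $q_k=t$.

It follows that

$$r_c\ge|d|-|(d-z_c)^+|=|d\wedge z_c|\ge0.$$

So $E_N$ is the largest of the $B+1$ excess demands, and it is positive during a round. For any $b$ we have $\sum_{c\ne b}z_c=d+\omega-z_b\ge d$. Hence

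$$\sum_{c\ne b}r_c\ge\sum_{c\ne b}|d\wedge z_c|\ge|d|=E_N,$$

which says that $\rho\ge r_b$. ∎

**Proof of Lemma 3:** We use properties (a)–(c) from the proof of Lemma 1. By (a) and (b), $\bar Y^j=\bar Z-e_i+e_j$, where $i$ is overassigned in $Z$ and $q_i=t$. Therefore $\mathrm{ex}(Y^j)=E_S$, and $j$ is overassigned in $Y^j$. By (c), $u(Y^j)-q\cdot\bar Y^j=u(Z)-q\cdot\bar Z$, so

$$u(Y^j)=u(Z)-t+q_j.$$

Since $(b,j,k)$ is a candidate, $y_b^j$ contains a unit of $j$. Removing $b$ from $Y^j$ thus lowers the excess by at least one, and

$$F^t(S-b)\ge u(Y^j)-u_b(y_b^j)-t(E_S-1)=F^t(S)+q_j-u_b(y_b^j).$$

By (3), $u_b(y_b^j)-q_j\ge\pi_b^t$, which is the first assertion. If the candidate is due, then (5) and $q_k\ge0$ give $u_b(w)\ge u_b(y_b^j)-q_j\ge\pi_b^t$. ∎

**Proof of Lemma 4:** Compare the auction with the searches run with known utilities. Suppose they have agreed up to some point, at clock time $t$. Integrating the rates (6) gives $\beta_b=u_b(\omega)-\pi_b^t$ and $R=\pi_s^t$. These clocks are continuous and, by Lemma 2, non-decreasing. So $b$ has declared exactly the packages with $u_b(z)\ge\pi_b^t$, we have $\lambda_b=\ell_b$ on these packages, and the prices are $p^t$.

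By Lemma 3, the package of every candidate that is due with known utilities has been declared. The two procedures therefore have the same due candidates and execute the same one. If none is due, both advance at the same rates, and the same argument at each later time shows that they stop together. Induction on the finitely many executions shows that they agree throughout, provided that the sale is not called off.

Condition (C2) is Lemma 3. The inequalities in (C1) are Lemma 2. If $z_b^N=\omega$ during a round, Proposition 2 gives $\pi_b^t=u_b(\omega)-\pi_s^t$ throughout it, so $r_b=\rho$. If $b$ has declared the empty package, then $\pi_b^t=0$. Since marginal products are non-negative at all times, $r_b=0$ from then on. Thus (C1) holds.

By Lemma 1, all excess demands are zero at some finite time $T$. For each of the $B+1$ sets $S$,

$$F^T(S)=u(Z^S)\le F(S)\le F^T(S).$$

Hence $\pi_b^T=\mathrm{MP}_b$. Since $Z^N$ is feasible, Proposition 2 shows that $(Z^N,p^T)$ is an mp pricing equilibrium of $\mathcal E$. Finally,

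$$p_b^T(z_b^N)=u_b(z_b^N)-\mathrm{MP}_b=\sum_{c\ne b}[u_c(z_c^{N-b})-u_c(z_c^N)],$$

which is (C3). ∎

**Proof of Lemma 5:** For a short time after the given moment, prices and surpluses move linearly, with slopes $-\delta_b(z)$, $-r_b$ and $\rho$. By Proposition 2 they remain feasible for DLP. The slack in each currently binding constraint therefore has non-negative slope. These inequalities are the constraints of RD. So the stated solution is feasible, and its value is $\rho-\sum_br_b=-E_N$.

For RP, let $x_b$ put weight one on $z_b^N$, and let $x_s$ put weight one on $\hat Z=(\omega,0,\dots,0)$. Let the constraints determine $\sigma$. By Proposition 2, $z_b^N\in D_b$ and $\hat Z\in D_s$ throughout the round. It follows that this solution is feasible, that $\delta_b(z_b^N)=-r_b$, and that $\sum_b\delta_b(\hat z_b)=-\rho$. Its value is

$$\sum_b[\delta_b(z_b^N)-\delta_b(\hat z_b)]=-\sum_br_b+\rho=-E_N.$$

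By weak duality both solutions are optimal, and $E_N\ge1$ by Lemma 2. ∎

**Proof of Lemma 6:** The excess demands initially sum to

$$(B-1)L+B(B-2)L=(B^2-B-1)L.$$

They never rise, and every round ends with a fall in one of them. This bounds the number of rounds.

Call the part of one search between consecutive resets a *phase*. Each phase lowers an excess demand by one, so there are $(B^2-B-1)L$ phases in all. During a phase each good $j$ joins $A$ at most once, and $Y^j$ is fixed from then on. It gives rise to at most $BK$ candidates. Including the empty packages, the number of pairs named is at most

$$(B^2-B-1)L\cdot BK^2+B\le B^3K^2L.$$

Each pair produces an initial reply and at most one later notification.

There are at most $K$ executions in a phase. Between successive executions and replies, all clocks and shadow prices are linear in $t$. The auctioneer can find the next time at which a declared candidate becomes due, or (C2) would fail, by scanning at most $(B+1)BK^2$ candidates. Performing an execution and checking (C1) and (C3) also take polynomially many operations. Since $K\le L$, the total is polynomial in $B$ and $L$. ∎

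**Proof of Lemma 7:** If the sale is called off or never ends, $b$ gets $0\le\mathrm{MP}_b$. Suppose instead that it is completed, so that (C1)–(C3) hold.

The search for $N-b$ involves only sincere buyers. Their clocks are continuous and non-decreasing, so their recorded losses are their true losses. Consider a candidate $(c,j,k)$ in this search that satisfies (5) for the true losses. By (C2),

$$\ell_c(w)\le\ell_c(y_c^j)+q_j-q_k\le\beta_c,$$

so $c$ has declared $w$. Whatever $b$ does, this search therefore runs as it would with known utilities. It ends with zero excess, and Lemma 1 gives $u(Z^{N-b})=F(N-b)$.

By (C3), buyer $b$ pays $F(N-b)-\sum_{c\ne b}u_c(z_c^N)$. His payoff is thus $u(Z^N)-F(N-b)$. The profile $Z^N$ has zero excess, so this is at most $F(N)-F(N-b)=\mathrm{MP}_b$. ∎

## 7 References

Ausubel, Lawrence M. (2004), "An Efficient Ascending-Bid Auction for Multiple Objects," *American Economic Review*, 94, 1452–1475.

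Ausubel, Lawrence M. (2006), "An Efficient Dynamic Auction for Heterogeneous Commodities," *American Economic Review*, 96, 602–629.

Ausubel, Lawrence M. and Paul R. Milgrom (2002), "Ascending Auctions with Package Bidding," *Frontiers of Theoretical Economics*, 1, Article 1.

Baranov, Oleg (2018), "An Efficient Ascending Auction for Private Valuations," *Journal of Economic Theory*, 177, 495–517.

Bikhchandani, Sushil and Joseph M. Ostroy (2002), "The Package Assignment Model," *Journal of Economic Theory*, 107, 377–406.

Bikhchandani, Sushil and Joseph M. Ostroy (2006), "Ascending Price Vickrey Auctions," *Games and Economic Behavior*, 55, 215–241. Results are numbered as in the version of August 29, 2002.

Bikhchandani, Sushil, Sven de Vries, James Schummer, and Rakesh V. Vohra (2011), "An Ascending Vickrey Auction for Selling Bases of a Matroid," *Operations Research*, 59, 400–413.

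Davis, Tessa, Agnès Totschnig, and Adrian Vetta (2026), "The Tiered Clinching Auction with Applications to Carbon Offset Markets," arXiv:2607.23874.

de Vries, Sven, James Schummer, and Rakesh V. Vohra (2007), "On Ascending Vickrey Auctions for Heterogeneous Objects," *Journal of Economic Theory*, 132, 95–118.

Demange, Gabrielle, David Gale, and Marilda Sotomayor (1986), "Multi-Item Auctions," *Journal of Political Economy*, 94, 863–872.

Fujishige, Satoru and Zaifu Yang (2003), "A Note on Kelso and Crawford's Gross Substitutes Condition," *Mathematics of Operations Research*, 28, 463–469.

Gul, Faruk and Ennio Stacchetti (2000), "The English Auction with Differentiated Commodities," *Journal of Economic Theory*, 92, 66–95.

Lahaie, Sébastien and Benjamin Lubin (2025), "Iterative Vickrey Auctions via Linear Programming," arXiv:2507.03252.

Milgrom, Paul and Bruno Strulovici (2009), "Substitute Goods, Auctions, and Equilibrium," *Journal of Economic Theory*, 144, 212–247.

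Mishra, Debasis and David C. Parkes (2007), "Ascending Price Vickrey Auctions for General Valuations," *Journal of Economic Theory*, 132, 335–366.

Murota, Kazuo (1996), "Valuated Matroid Intersection II: Algorithms," *SIAM Journal on Discrete Mathematics*, 9, 562–576.

Murota, Kazuo (2003), *Discrete Convex Analysis*, Philadelphia: SIAM.

Nisan, Noam and Ilya Segal (2006), "The Communication Requirements of Efficient Allocations and Supporting Prices," *Journal of Economic Theory*, 129, 192–224.

Paes Leme, Renato and Sam Chiu-wai Wong (2020), "Computing Walrasian Equilibria: Fast Algorithms and Structural Properties," *Mathematical Programming*, 179, 343–384.

Shioura, Akiyoshi (2017), "Algorithms for L-Convex Function Minimization: Connection between Discrete Convex Analysis and Other Research Fields," *Journal of the Operations Research Society of Japan*, 60, 216–243.

Shioura, Akiyoshi and Akihisa Tamura (2015), "Gross Substitutes Condition and Discrete Concavity for Multi-Unit Valuations: A Survey," *Journal of the Operations Research Society of Japan*, 58, 61–103.
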